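# The Price of Device Exits in Vertical Federated Learning Is a Birthday Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL) over dynamic networks, a device that exits leaves behind a frozen embedding. We ask how many such transient devices are needed to match an ideal network of $n$ devices that train together and never leave. When devices have i.i.d. feature blocks and $k$ linear parameters each, the answer is $\widetilde\Theta(kn^2/\epsilon)$ for relative error $\epsilon$. The upper bound holds for every convex Lipschitz loss and every feature distribution, regardless of the size of the dataset, up to an additive error that enters only logarithmically. For ridge regression we remove the additive error and determine the number up to a constant factor. With one feature per device, we find the limiting worst-case loss ratio exactly: it is the reciprocal of the no-collision probability in the birthday problem. Finally, we show that a quadratic number of devices remains necessary under Poisson entries and Weibull exits, even if the server refits its fusion model on all cached embeddings.

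## I. Introduction

In VFL, devices hold different features of the same samples and send embeddings of those features to a server. Wang, Chiang, and Poor [1] recently studied VFL in edge/fog networks where devices keep entering and exit permanently. Their method, SC-DN, caches the last embedding of each exited device and continues training around it. They compare this *real* network with an *ideal* one, in which all devices are present throughout.

Their Proposition 1 bounds the difference in loss by an expression containing $r^r$ at round $r$, which they read as a gap that accumulates during training. An upper bound cannot show that a gap is unavoidable, and each entry gives the network a chance to compensate for earlier exits. Two settings illustrate the trade-off.

- **Expendable sensors.** An operator can install $n$ durable stations, or keep deploying cheap sensors that soon fail.
- **Short data contracts.** A learner can retain $n$ feature providers for joint training, or engage many providers once each.

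Both lead to the same question: *how many transient devices are worth $n$ permanent ones?*

It is not clear that any bound independent of the dataset size exists. Permanent devices can use large embeddings that almost cancel one another, whereas a transient device must commit before it knows who will arrive. We show that the worst such cancellation is essentially the simplest. Two devices happen to share a nuisance component, and their difference reveals the label. The ideal network has $\binom n2$ chances to contain such a pair, and this sets the exchange rate.

### A. Outline and Summary of Contributions

Sec. II reviews related work and Sec. III gives the model. Sec. IV treats convex losses, Sec. V gives sharp results for least squares, and Sec. VI evaluates them numerically. Proofs are in the appendices.

- *Every convex loss:* $\widetilde O(kn^2/\epsilon)$ transient devices match $n$ permanent ones, even if no two of them ever meet (Theorem 1).
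- *An exact birthday law:* For ridge regression with large feature scale $\kappa$, the required number is $\Theta(kn^2\epsilon^{-1}\log\kappa)$. For $k=1$ we identify the limiting loss ratio (Theorems 2 and 3).
- *Robustness:* The quadratic lower bound survives overlapping lifetimes and refitting at the server (Theorem 4).

## II. Related Work

### A. Dynamic Networks in FL

Flexible participation has been analyzed for horizontal FL [2], and asynchronous or heterogeneous parties for VFL [3], [4]. Permanent exits with cached embeddings, and the real-versus-ideal comparison, come from [1]. Those works bound the progress of particular gradient methods, often for non-convex models. We restrict to convex models and compare the best losses that the two networks can attain.

### B. Prophet Inequalities with Extra Arrivals

Our exchange rate is a form of competition complexity. For selecting one value, $\Theta(\log\log(1/\epsilon))$ copies of an instance let an online rule nearly match the offline optimum [5], [6]. Later work treats correlated values [7] and minimization [8], and convex procurement costs are studied in [9]. In our problem arrivals are independent, but their contributions can cancel in a space of arbitrary dimension. We know of no earlier dimension-free bound for this setting.

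### C. Riccati Recursions and Online Balancing

The recursion in Sec. V is classical in control with random parameters [10] and in random sensor selection [11]. Our contribution is its comparison with the clairvoyant optimum. Lemma 1 combines a regularized Tyler–Forster rescaling [12], [13] with linear feedback, as used in the self-balancing walk [14] and, in a related form, in online thinning [15].

## III. System Model and Preliminaries

### A. Network Properties

Devices are indexed in order of entry. Device $t$ holds a feature matrix $\Phi_t\in\mathbb R^{X\times k}$, chooses parameters $\theta_t\in\mathbb R^k$, and uploads the embedding $\Phi_t\theta_t$. Here $X$ is the number of samples times the number of outputs. The columns may come from any fixed feature extractor. The $\Phi_t$ are i.i.d. copies of a matrix $\Phi$ whose law is arbitrary but known.

The server adds the embeddings, and the global loss is

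$$F(\theta_1,\dots,\theta_m)=\ell\Big(\sum_t\Phi_t\theta_t\Big)+\sum_t g(\theta_t),$$

where $g$ is a regularizer.

### B. Dynamic Network Environment

The *ideal loss* of $n$ permanent devices and the *real loss* of $m$ transient devices are

$$\widehat F_n=\mathbb E\min_{\theta_1,\dots,\theta_n}F,\qquad F_m=\inf_{\theta_t=\theta_t(\Phi_1,\dots,\Phi_t)}\mathbb E\,F(\theta_1,\dots,\theta_m).$$

A rule in the second class needs only one upload per device. It can therefore be run under any schedule, independent of the features, that lets devices upload in order of entry. Theorem 4 considers networks with more freedom.

### C. VFL Mechanics

Let $V_j(z)$ be the optimal remaining cost when the cached embeddings sum to $z$ and $j$ devices are still to come. Dynamic programming gives

$$V_0=\ell,\qquad V_{j+1}(z)=\mathbb E\min_\theta\big[V_j(z+\Phi\theta)+g(\theta)\big],\qquad F_m=V_m(0).\tag{1}$$

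All minimizers are chosen measurably. Logarithms are natural unless marked otherwise.

## IV. Theoretical Results

**Assumption 1** (Convexity and Bounded Gradients). Parameters lie in the unit ball $\mathcal B\subset\mathbb R^k$. The functions $\ell$ and $g$ are convex and nonnegative, and $g(0)=0$. For some $G\ge1$, the function $g$ is $G$-Lipschitz, $\ell(0)\le G$, and

$$|\ell(z+\Phi\theta)-\ell(z)|\le G\|\theta\|\tag{2}$$

for all $z$, all $\theta\in\mathbb R^k$, and all $\Phi$ in the support.

This covers the logistic, cross-entropy, and hinge losses with bounded features. By induction in (1), each $V_j$ is convex, satisfies (2), and obeys $0\le V_{j+1}\le V_j$.

We first show that a convex combination of future arrivals can be announced in advance and then realized online.

**Lemma 1** (Online Averaging). *Let $\mathcal Z$ be a compact convex subset of the unit ball of $\mathbb R^{\nu-1}$. Let $v_1,v_2,\dots$ be i.i.d. in $\{0\}\cup(\{1\}\times\mathcal Z)$, with $\Pr(v_1\ne0)\ge q>0$. Let $N\ge2\nu/q$, $\delta\in(0,1]$, and $J\ge80N\log^2(100N^3/\delta)$. Then there are a deterministic $c\in\mathcal Z$ and weights $s_t=s_t(v_1,\dots,v_t)\ge0$, vanishing when $v_t=0$, such that*

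$$\mathbb E\Big\|(1,c)-\sum_{t=1}^Js_tv_t\Big\|\le\delta .$$

*Proof.* See Appendix A.

Plain averaging would need on the order of $\delta^{-2}$ arrivals. Lemma 1 lets a group of devices commit now to an average of the parameters they would choose with different future partners. The later arrivals then make that commitment correct. Applying this to one device at a time gives the main result.

**Theorem 1** (Exchange Rate for Convex Losses). *Under Assumption 1, let $n,m\ge1$, $\delta\in(0,1]$, and $\Lambda=\log(500Gn^2m^3/\delta)$. Then*

$$\Big(1-\frac{160\,kn^2\Lambda^3}{m}\Big)F_m\le\widehat F_n+\delta .$$

*In particular, for $\epsilon\in(0,1/2]$, we have $F_m\le(1+\epsilon)\widehat F_n+\delta$ with*

$$m=O\Big(\frac{kn^2}{\epsilon}\log^3\frac{Gkn}{\epsilon\delta}\Big).$$

*Proof.* See Appendix B.

**Remark 1.** Since $\widehat F_m\le F_m$, Theorem 1 implies $F_m-\widehat F_m\to0$ for every feature distribution. Thus, in the convex i.i.d. setting, exits delay the ideal loss but do not prevent it from being approached.

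## V. Least-Squares Optimization

### A. Optimization Formulation

**Assumption 2** (Ridge Regression). We have $\ell(z)=\|y-z\|^2$ with $y\neq0$, and $g(\theta)=\|\theta\|^2$ with $\theta$ unconstrained. The matrix $K=\Phi\Phi^\top$ satisfies $\mathbb EK\preceq\kappa I$ for some $\kappa\ge1$.

The ridge weight has been absorbed into $\Phi$, so large $\kappa$ means weak regularization. For $S\succ0$, completing the square gives

$$\min_\theta\big[(x-\Phi\theta)^\top S^{-1}(x-\Phi\theta)+\|\theta\|^2\big]=x^\top(S+\Phi\Phi^\top)^{-1}x .\tag{3}$$

Hence $\widehat F_n=y^\top\mathbb E[(I+K_1+\dots+K_n)^{-1}]\,y$.

### B. Solution Methodology

Define

$$H(S)=\big(\mathbb E[(S+K)^{-1}]\big)^{-1},\qquad D(S)=H(S)-S,$$

and set $S_0=I$ and $S_{j+1}=H(S_j)$. By (1) and (3), $F_m=y^\top S_m^{-1}y$, and the optimal rule is

$$\theta_t=\Phi_t^\top(S_{m-t}+K_t)^{-1}\Big(y-\sum_{s<t}\Phi_s\theta_s\Big).\tag{4}$$

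The matrix $S_{m-t}$ discounts errors that later devices are likely to repair. The next lemma bounds what is gained when $r$ parameters may be chosen after seeing one more device.

**Lemma 2** (Value of One More Device). *Let $d>1$ and $N=d-1$. Suppose $S\succ0$ and $D(S)\preceq\Delta\preceq S/N$. If $B\succeq0$ has rank at most $r$, where $r<N$ is an integer, then*

$$\mathbb E[(S+B+K)^{-1}]\succeq\Big(1-\frac rd\Big)\Big(S+B+\frac{N}{N-r}\Delta\Big)^{-1}.$$

**Theorem 2** (Birthday Inequality). *Under Assumption 2, let $d>1+(n-1)k$ be real. If*

$$m\ge1+\frac{1+\log(d\kappa)}{\log\frac d{d-1}}+\frac{n(d-1)}{d-1-(n-1)k},$$

*then*

$$\widehat F_n\ \ge\ F_m\prod_{j=1}^{n-1}\Big(1-\frac{jk}d\Big).$$

*Proofs.* See Appendix C.

### C. Optimality

Let $R(m,n,k,\kappa)$ be the supremum of $F_m/\widehat F_n$ over all dimensions $X$ and all instances satisfying Assumption 2.

**Theorem 3** (Sharp Exchange Rate). *Let $n\ge2$.*

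*(a) For $0<\epsilon\le1/8$ and $\kappa\ge(kn/\epsilon)^8$, the least $m$ with $R(m,n,k,\kappa)\le1+\epsilon$ is $\Theta(kn^2\epsilon^{-1}\log\kappa)$, with absolute constants.*

*(b) Fix an integer $d>n$. If $\kappa\to\infty$ and $m/\log\kappa\to1/\log\frac d{d-1}$, then*

$$R(m,n,1,\kappa)\longrightarrow\prod_{j=1}^{n-1}\Big(1-\frac jd\Big)^{-1}.$$

*Proof.* See Appendix D, which also shows that Theorem 1 is optimal up to logarithmic factors.

The network of [1] has two further abilities: active devices train together, and the server keeps training on cached embeddings. We include both in an *extended model*.

- Each device is present during a time interval. The schedule is independent of the features and is known in advance.
- On exit, device $t$ leaves up to $Q$ embeddings of the form $\Phi_t\theta$. These may depend on independent randomness and on the full features of all devices that have entered so far.
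- The final prediction is any vector in the span of all cached embeddings and all feature columns of devices still present.

Let $\Pi$ be the expected number of pairs, among the $m$ devices, whose intervals intersect.

**Theorem 4** (Overlap and Server Refitting). *For all $n\ge3$ and $Q\ge1$, there is an instance of Assumption 2 with $\|y\|=1$, $k=O(Q\log n)$, $\kappa=6000k$, and $\widehat F_n\le0.1$, that has the following property. In the extended model with $m\le n^2/12$ devices, every method has expected squared prediction error at least*

$$0.95-12\,\Pi/n^2 .$$

*Proof.* See Appendix E.

Suppose entries are Poisson with rate $\lambda_p$ and stays are independent with mean $\bar L$, as with the Weibull exits of [1]. Each device meets $\lambda_p\bar L$ later arrivals on average, so $\Pi\le m\lambda_p\bar L$. The error is then at least $0.9$ for all $m\le n^2/(240(1+\lambda_p\bar L))$. On the same instance, Theorem 2 shows that $\widetilde O(Qn^2)$ devices reach loss $0.2$.

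**Remark 2.** Theorem 4 also covers nonlinear fusion in population risk. Draw a sample $\omega\sim\mathcal N(0,I_X)$, with label $y^\top\omega$ and device features $\Phi_t^\top\omega$. The label and embeddings are jointly Gaussian, so no measurable fusion rule beats the best linear one.

## VI. Numerical Evaluation

The following values come from the formulas above; no simulations are involved.

**The birthday constant.** Take $k=1$, $n=23$, and $d=365$. By Theorem 3(b), as $\kappa\to\infty$, about $364.5\log\kappa$ transient devices incur $2.03$ times the loss of 23 permanent devices in the worst case.

**The value of anticipation.** A myopic device minimizes the current loss, which amounts to replacing $S_{m-t}$ by $I$ in (4). Let $y,e$ be orthonormal, and let $\Phi=\sqrt\kappa\,(e+\kappa^{-1/4}\omega y)$ with $\omega$ uniform on $[-1,1]$.

By symmetry, $y$ is an eigenvector of $\mathbb E[(I+K)^{-1}]$, and its eigenvalue is at least $1-\kappa^{-1/2}$. Jensen's inequality then shows that the myopic loss is at least $1-2m/\sqrt\kappa$. On the other hand, (8) in Appendix D gives $\widehat F_2\le3\kappa^{-1/4}$.

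For $\kappa=10^8$ and $m=77$, Theorem 2 with $n=2$ and $d=4$ shows that rule (4) has loss at most $0.04$. The myopic loss exceeds $0.98$.

## VII. Conclusion

For convex VFL with i.i.d. feature blocks, $n$ permanent devices are worth $\widetilde\Theta(kn^2)$ transient ones in the worst case. Pairwise coincidences between devices account for this rate and, for one-feature ridge regression, for the exact limiting loss ratio.

The upper bounds use knowledge of the feature distribution, and we claim no efficient or private implementation for general convex losses. Non-convex local models remain open, as does the sharp joint dependence on $k$ and the mean number of active devices.

## Appendix A: Proof of Lemma 1

We use Freedman's inequality [16]. If a martingale $M$ starts at zero, has increments bounded by $R$ in absolute value, and has total conditional variance at most $\sigma^2$, then

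$$\Pr(|M|\ge a)\le2\exp\Big(-\frac{a^2}{2\sigma^2+2Ra/3}\Big).$$

Put $\zeta=\delta/(100N^3)$, $\gamma=1/(20\log(1/\zeta))$, and $h=\gamma/(2N)$. Note that $N\ge2$.

**Rescaling.** The map

$$S\mapsto\zeta^2I+N\,\mathbb E\frac{vv^\top}{1+v^\top S^{-1}v}$$

is continuous, monotone, and bounded by $3NI$. Its iterates from $\zeta^2I$ therefore increase to a fixed point $S$, with $\zeta^2I\preceq S\preceq3NI$. Set

$$w=\frac{\mathbf 1\{v\ne0\}}{\sqrt{1+v^\top S^{-1}v}},\qquad u=wS^{-1/2}v .$$

Then $\|u\|\le1$, $\mathbb Euu^\top=(I-\zeta^2S^{-1})/N$, and $w^2=\mathbf 1\{v\ne0\}-\|u\|^2$. Consequently

$$\bar w:=\mathbb Ew\ge\mathbb Ew^2\ge q-\nu/N\ge1/N .$$

Define $c$ by $(1,c)=\mathbb E[wv]/\bar w$. Convexity gives $c\in\mathcal Z$.

**Feedback.** Let $\operatorname{clip}$ denote projection onto $[-1,1]$. Starting from $x_0=0$, define

$$b_t=1+\operatorname{clip}(\gamma u_t^\top x_{t-1}),\qquad \xi_t=\mathbb E_{t-1}[b_tu_t]-b_tu_t,\qquad x_t=(1-h)x_{t-1}+\xi_t .$$

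Then $0\le b_t\le2$, $\|\xi_t\|\le4$, and $\|x_t\|\le4/h$.

For a fixed vector $a$ with $\|a\|\le1$, the sum $a^\top x_t=\sum_{i\le t}(1-h)^{t-i}a^\top\xi_i$ consists of martingale differences bounded by 4. Their total conditional variance is at most $4/(Nh)=8/\gamma$. Since $u_t$ is independent of $x_{t-1}$, Freedman's inequality gives

$$\Pr\big(|\gamma u_t^\top x_{t-1}|>1\big)\le2e^{-3/(56\gamma)}\le2\zeta .$$

Write $\mathbb E_{t-1}[b_tu_t]=\mathbb Eu+2hx_{t-1}+e_t$. The remainder $e_t$ consists of $-2h\zeta^2S^{-1}x_{t-1}$ and the clipping error. When clipping occurs, it changes $b_tu_t$ by at most $\gamma\|x_{t-1}\|\le8N$. Hence

$$\mathbb E\|S^{1/2}e_t\|\le\big(8+16N\sqrt{3N}\big)\zeta .$$

**Telescoping.** By construction,

$$b_tu_t=\mathbb Eu+(1+h)x_{t-1}-x_t+e_t .$$

Let $\alpha_t=(1+h)^{-t}$ and $A=\sum_{t=1}^J\alpha_t$, and choose $s_t=\alpha_tb_tw_t/(A\bar w)$. Summing gives

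$$\sum_ts_tv_t-(1,c)=\frac{S^{1/2}\big(\sum_t\alpha_te_t-\alpha_Jx_J\big)}{A\bar w}.$$

The assumption on $J$ gives $\alpha_J\le e^{-hJ/2}\le\zeta$, and so $A\ge1/(2h)$. The expected norm of the right side is at most

$$N\big(8+16N\sqrt{3N}+8\sqrt{3N}\big)\zeta\le100N^3\zeta=\delta .\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

Consider a hybrid network in which $i$ devices choose their parameters jointly and $j$ transient devices follow. Its value, given the first $i$ devices, is

$$a_i(j)=\min_{\beta\in\mathcal B^i}\Big[V_j\Big(\sum_{l\le i}\Phi_l\beta_l\Big)+\sum_{l\le i}g(\beta_l)\Big].$$

This is nonnegative and nonincreasing in $j$. Also $a_0(j)=F_j$ and $\mathbb Ea_n(0)=\widehat F_n$. Put $b=160kn\Lambda^2$.

**Step 1: Replacing one permanent device.** We claim that, for $i<n$, $j\ge0$, and $1\le J\le m$,

$$\Pr\big(a_{i+1}(j)<a_i(j+J)-\delta/n\ \big|\ \Phi_1,\dots,\Phi_i\big)\le b/J .\tag{5}$$

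Fix $\Phi_1,\dots,\Phi_i$, and assume $q:=b/J<1$. It suffices to show that every $x$ with $\Pr(a_{i+1}(j)\le x)\ge q$ satisfies $a_i(j+J)\le x+\delta/n$. Any such $x$ is nonnegative.

Take fresh devices $\Phi'_1,\dots,\Phi'_J$. Let $(\beta^t,\theta^t)\in\mathcal B^i\times\mathcal B$ attain $a_{i+1}(j)$ when $\Phi_{i+1}=\Phi'_t$. Set $v_t=(1,\beta^t/\sqrt n)$ if that minimum is at most $x$, and $v_t=0$ otherwise.

These vectors are i.i.d. in dimension $ik+1\le nk$. Apply Lemma 1 with accuracy $\delta/(5Gn^2)$ and

$$N=2nk/q=J/(80\Lambda^2)\le m .$$

We obtain a fixed $\beta^\circ\in\mathcal B^i$ and causal weights $s_t$ such that

$$\varepsilon:=\Big\|(1,\beta^\circ/\sqrt n)-\sum_ts_tv_t\Big\|\quad\text{satisfies}\quad\mathbb E\varepsilon\le\frac\delta{5Gn^2}.$$

Truncate the weights causally by $s'_t=\min(s_t,1-\sum_{l<t}s'_l)$, and let $\bar\beta=\sum_ts'_t\beta^t\in\mathcal B^i$. Since $|1-\sum_ts_t|\le\varepsilon$, we have

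$$1-\sum_ts'_t\le\varepsilon,\qquad\|\beta^\circ-\bar\beta\|\le2\sqrt n\,\varepsilon .$$

Let the first $i$ devices play $\beta^\circ$, and let fresh device $t$ play $s'_t\theta^t$. This rule is causal. By (1), $a_i(j+J)$ is at most its expected cost under the convex function

$$C(\beta,\theta_1,\dots,\theta_J)=V_j\Big(\sum_l\Phi_l\beta_l+\sum_t\Phi'_t\theta_t\Big)+\sum_lg(\beta_l)+\sum_tg(\theta_t).$$

The point $(\bar\beta,s'_1\theta^1,\dots,s'_J\theta^J)$ is a convex combination of the origin and the points $(\beta^t,0,\dots,\theta^t,\dots,0)$ with $v_t\neq0$. The origin has cost at most $G$ and weight at most $\varepsilon$. Each other point has cost at most $x$. Thus the combination costs at most $x+G\varepsilon$.

Replacing $\bar\beta$ by $\beta^\circ$ adds at most $2G\sum_l\|\beta^\circ_l-\bar\beta_l\|\le4nG\varepsilon$. Hence

$$a_i(j+J)\le x+5nG\,\mathbb E\varepsilon\le x+\delta/n,$$

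which proves (5).

**Step 2: Adding the delays.** Set $a_i(\infty)=0$. Let $\tau\in\{1,\dots,m\}\cup\{\infty\}$ be independent of all devices, with $\Pr(\tau>J)=\min(1,b/J)$ for $1\le J\le m$.

Let $\hat\tau$ be the least $J\in\{1,\dots,m\}$ with $a_{i+1}(j)\ge a_i(j+J)-\delta/n$, or $\infty$ if there is none. By (5), conditionally on $\Phi_1,\dots,\Phi_i$, the variable $\hat\tau$ is stochastically dominated by $\tau$. Since $a_i$ is nonincreasing,

$$\mathbb Ea_{i+1}(j)\ge\mathbb Ea_i(j+\tau)-\delta/n .$$

Iterating with independent copies of $\tau$ gives

$$\widehat F_n\ge\mathbb Ea_0(\tau_1+\dots+\tau_n)-\delta\ge\Pr\Big(\sum_i\tau_i\le m\Big)F_m-\delta .$$

Finally, Markov's inequality applied to $\sum_i\min(\tau_i,m)$ yields

$$\Pr\Big(\sum_i\tau_i>m\Big)\le\frac nm\,\mathbb E\min(\tau,m)\le\frac{nb(2+\log m)}m\le\frac{160kn^2\Lambda^3}m .\qquad\blacksquare$$

## Appendix C: Proofs of Lemma 2 and Theorem 2

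Completing the square around $\xi=(S+K)^{-1}H(S)x$ gives

$$x^\top H(S)x=\min_{\mathbb E\xi=x}\mathbb E[\xi^\top(S+K)\xi],\tag{6}$$

where $\xi$ ranges over bounded random vectors. Equivalently,

$$x^\top D(S)x=\min_{\mathbb E\zeta=0}\mathbb E\big[\zeta^\top S\zeta+(x+\zeta)^\top K(x+\zeta)\big].$$

It follows that $D$ is monotone and $0\preceq D(S)\preceq\kappa I$. Moreover, $D(aS)\succeq aD(S)$ for $0<a\le1$, and $D(aS)\preceq aD(S)$ for $a\ge1$.

### A. Proof of Lemma 2

After conjugating all matrices by $S^{-1/2}$, assume $S=I$. Write $B=UU^\top$, where $U$ has $r$ columns. Put $P=(I-(I+K)^{-1})\oplus0$ on $\mathbb R^X\oplus\mathbb R^r$. Then $0\preceq P\preceq I$ and

$$\mathbb EP\preceq\Delta(I+\Delta)^{-1}\oplus0\preceq I/d .$$

Fix $x\ne0$. By (3), $x^\top(I+B+K)^{-1}x$ is the minimum of $p^\top(I-P)p$ over the $r$-dimensional affine space

$$\mathcal A=\{(x-U\beta,\beta):\beta\in\mathbb R^r\}.$$

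Scale $x$ so that the shortest point $p_0=(z,\beta_0)$ of $\mathcal A$ has norm one. Extend it to an orthonormal basis $p_0,\dots,p_r$ of the linear span of $\mathcal A$.

Every $p\in\mathcal A$ has $\|p\|\ge1$. The largest eigenvalue of $P$ compressed to this span is at most its trace. Therefore $p^\top(I-P)p\ge1-\sum_{i=0}^rp_i^\top Pp_i$, and

$$\mathbb E\,x^\top(I+B+K)^{-1}x\ge1-\frac rd-z^\top\Delta(I+\Delta)^{-1}z .$$

Let $c=N/(N-r)$. Using $\beta_0$ as a test point in (3) gives

$$x^\top(I+B+c\Delta)^{-1}x\le1-z^\top c\Delta(I+c\Delta)^{-1}z .$$

It remains to check that

$$\Big(1-\frac rd\Big)\,c\,\frac{1+\lambda}{1+c\lambda}\ge1$$

for every eigenvalue $\lambda\in[0,1/N]$ of $\Delta$. The left side is nonincreasing in $\lambda$ and equals one at $\lambda=1/N$. $\blacksquare$

### B. Proof of Theorem 2

Let $N=d-1$, $N_0=N-(n-1)k>0$, and $\sigma=d\kappa$. Monotone iteration from $I$ gives a solution of

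$$S^\star=I+ND(S^\star),\qquad I\preceq S^\star\preceq\sigma I .$$

Write $D^\star=D(S^\star)$ and $T_C=S^\star+CD^\star$ for $C\ge0$.

**The real network.** Set $u_0=0$, $w_j=u_j+(1-u_j)/\sigma$, and $u_{j+1}=u_j+w_j/N$. Suppose that $u_j\le1$ and $S_j\succeq I+u_j(S^\star-I)$. Then $S_j\succeq w_jS^\star$, so

$$S_{j+1}\succeq S_j+w_jD^\star\succeq I+u_{j+1}(S^\star-I).$$

Hence $S_{j_0}\succeq S^\star$ at the first index $j_0$ with $u_{j_0}\ge1$, or equivalently $w_{j_0}\ge1$. Since $w_j=\sigma^{-1}(1+(1-1/\sigma)/N)^j$, concavity of the logarithm gives

$$j_0\le1+\frac{\log\sigma}{(1-1/\sigma)\log(1+1/N)}\le1+\frac{1+\log\sigma}{\log(1+1/N)} .$$

Each later step adds at least $D^\star$. The assumption on $m$ therefore implies

$$S_m\succeq T_{nN/N_0}.\tag{7}$$

**The ideal network.** Let $\Delta_C=(1+C/N)D^\star$. Because $ND^\star\preceq S^\star$, we have $T_C\preceq(1+C/N)S^\star$, and thus

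$$D(T_C)\preceq\Delta_C\preceq T_C/N .$$

Lemma 2 applies with $S=T_C$ and $\Delta=\Delta_C$. It replaces $T_C$ by $T_{C'}$, where

$$1+\frac{C'}N=\Big(1+\frac CN\Big)\Big(1+\frac1{N-r}\Big).$$

Start from $I\preceq T_0$ and remove $K_n,\dots,K_1$ in turn. When removing $K_{j+1}$, condition on $B=K_1+\dots+K_j$ and take $r=jk$. This gives

$$\mathbb E[(I+K_1+\dots+K_n)^{-1}]\succeq\prod_{j=0}^{n-1}\Big(1-\frac{jk}d\Big)\,T_C^{-1},$$

where

$$1+\frac CN=\prod_{j=0}^{n-1}\Big(1+\frac1{N-jk}\Big)\le\prod_{i=0}^{n-1}\Big(1+\frac1{N_0+i}\Big)=1+\frac n{N_0}.$$

By (7), $T_C^{-1}\succeq S_m^{-1}$. Evaluating at $y$ proves the theorem. $\blacksquare$

## Appendix D: Proof of Theorem 3

**Upper bounds.** For (a), apply Theorem 2 with $d=1+kn^2/\epsilon$. The product is at least $1-\epsilon/2\ge1/(1+\epsilon)$, and the required $m$ is $O(d\log\kappa)$.

For (b), Theorem 2 applies with any real $d'\in(n,d)$ once $\kappa$ is large. Let $d'\uparrow d$.

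**The hard instance.** Fix an integer $d$, a probability $p\le1/d$, and $\eta>0$ with $k\eta^2\le1$. Take an orthonormal basis consisting of $y$ and vectors $e_{c,i}$, for $c\le k$ and $i\le d$.

Independently for each column $c$, choose type $i$ with probability $p$ for each $i\le d$. A column of type $i$ equals

$$\sqrt\kappa\,(e_{c,i}+\eta\,\omega_cy),\qquad\omega_c\sim\mathrm{Unif}[-1,1]\text{ independently}.$$

With the remaining probability $1-dp$, the column is zero. Then $\mathbb EK\preceq\kappa I$.

A *collision* occurs when two devices have the same type in the same column. They can then fit $y$ exactly, using opposite coefficients, at cost $2/(\kappa\eta^2(\omega-\omega')^2)$. The zero solution costs one, and $|\omega-\omega'|$ has density at most one. Since $\int_0^\infty\min(1,a^2/u^2)\,du=2a$,

$$\widehat F_n\le\Pr(\text{no collision})+\frac3{\eta\sqrt\kappa}.\tag{8}$$

For the real network, assume $p<1$ and let $x=x_0y+\sum x_{c,i}e_{c,i}$. In (6), choose $\xi$ with $y$-coordinate $x_0$ and

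$$\xi_{c,i}=\begin{cases}-\eta\,\omega_cx_0,&\text{if column }c\text{ has type }i,\\ x_{c,i}/(1-p),&\text{otherwise.}\end{cases}$$

Then $\mathbb E\xi=x$ and $\Phi^\top\xi=0$. Hence, for $s,b>0$,

$$H\big(\operatorname{diag}(s,bI)\big)\preceq\operatorname{diag}\Big(s+kdp\,\eta^2b,\ \frac b{1-p}I\Big).$$

Iterating from $S_0=I$ and summing the geometric series gives

$$F_m\ge\frac1{1+kd\,\eta^2(1-p)^{-m}}.\tag{9}$$

**Lower bound in (a).** Take $d=\lfloor k\binom n2/(4\epsilon)\rfloor\ge2$, $p=1/d$, and $\eta=\kappa^{-1/4}$. The probability of no collision is at most

$$e^{-k\binom n2/d}\le e^{-4\epsilon}\le1-3\epsilon .$$

Since $\kappa^{-1/4}\le\epsilon^2/(kn)^2$, (8) gives $\widehat F_n\le1-2\epsilon$.

If $m\le(d/8)\log\kappa$, then $(1-p)^{-m}\le\kappa^{1/4}$. So (9) gives $F_m\ge1-\epsilon/8$, which exceeds $(1+\epsilon)\widehat F_n+\epsilon/2$.

**Lower bound in (b).** Take $k=1$, a fixed $p<1/d$, and $\eta^2=(\log\kappa)/\kappa$. Then $(1-p)^{-m}=\kappa^{\rho+o(1)}$ for some $\rho<1$, so (9) gives $F_m\to1$. The last term in (8) tends to zero. As $p\uparrow1/d$, the probability of no collision tends to $\prod_{j=1}^{n-1}(1-j/d)$. $\blacksquare$

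**Optimality of Theorem 1.** Use the instance from (a) with $\kappa=(kn/\epsilon)^8$, and restrict parameters to the unit ball. This cannot decrease $F_m$. It leaves $\widehat F_n$ unchanged, because the ideal solution has $\sum_t\|\theta_t\|^2\le\|y\|^2=1$.

Every feasible residual has norm at most $1+\max(m,n)\sqrt{2\kappa}$. Replacing the squared norm by its Huber continuation beyond that radius changes no feasible loss. Assumption 1 then holds with $G$ polynomial in $kn/\epsilon$. Thus $\Omega(kn^2/\epsilon)$ devices are necessary whenever $\delta\le\epsilon/2$.

## Appendix E: Proof of Theorem 4

Set

$$d=\lfloor n(n-1)/6\rfloor\ge n^2/12,\qquad s=\lceil\log_2(40d)\rceil,\qquad k=2Qs+8,$$

and let $\nu=2k-2$, $\eta^2=1/(300d)$, and $a^2=6000d$.

Let $U_1,\dots,U_d$ embed $\mathbb R^{\nu-1}$ isometrically into mutually orthogonal subspaces of $y^\perp$. Define $L_i(x_0,x')=\eta x_0y+U_ix'$, and let $e_0=(1,0)\in\mathbb R^\nu$.

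Each device draws a uniform type $i\le d$ and an independent standard Gaussian matrix $Z\in\mathbb R^{\nu\times k}$. Its features are $\Phi=aL_iZ$. Then $\mathbb EK\preceq a^2k\max(\eta^2,1/d)I=6000kI$.

**The ideal network.** All $n$ types are distinct with probability at most $e^{-3}<0.05$. Otherwise, take two devices of the same type and let $M=[Z,Z']$. They fit $y$ exactly by solving $M\theta=e_0/(a\eta)$.

The inverse Wishart mean [17] is $\mathbb E[(MM^\top)^{-1}]=I/(2k-\nu-1)=I$. The minimum-norm solution therefore has expected cost $1/(a\eta)^2=0.05$. Hence $\widehat F_n\le0.1$.

**A good event.** Reveal the schedule and all types in advance, which can only help the real network. Let $m_i$ count the devices of type $i$. Let $\mathcal E$ be the event that no two devices of the same type overlap and that every $m_i\le s$. Since $m\le d$,

$$\Pr(\mathcal E^c)\le\frac\Pi d+\frac d{(s+1)!}\le\frac\Pi d+\frac1{40}.$$

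**One type.** Condition on a schedule and types in $\mathcal E$. When a device of type $i$ enters, all earlier devices of that type have exited. Their cached vectors $Z\theta$ span a subspace $W\subset\mathbb R^\nu$ of dimension $w\le Qs=k/2-4$. This subspace is independent of the new matrix $Z$.

The projection of $\operatorname{range}Z$ onto $W^\perp$ is a uniformly random $k$-dimensional subspace. Therefore, given $W$,

$$\operatorname{dist}^2(e_0,W+\operatorname{range}Z)=\operatorname{dist}^2(e_0,W)\cdot Y,\qquad Y\sim\mathrm{Beta}\Big(\frac{\nu-w-k}2,\frac k2\Big).$$

The reciprocal of this variable has mean

$$\mathbb E[1/Y]=1+\frac k{k-w-4}\le3 .$$

Whatever the new device caches lies in $\operatorname{range}Z$. The same is true of its features if it is still present at the end.

Let $W_i\subset\mathbb R^\nu$ be the subspace finally available from type $i$, and let $\delta_i=\operatorname{dist}(e_0,W_i)$. By induction, $\delta_i>0$ almost surely, and the conditional mean of $\delta_i^{-2}$ is at most $3^{m_i}$.

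**All types.** Every prediction has the form $\sum_iL_ix_i$ with $x_i=(x_{i,0},x'_i)\in W_i$. The definition of $\delta_i$ gives $\|x'_i\|\ge\delta_i|x_{i,0}|$. By Cauchy–Schwarz, the squared error is at least

$$\Big(1-\eta\sum_ix_{i,0}\Big)^2+\sum_i\delta_i^2x_{i,0}^2\ \ge\ \frac1{1+\eta^2\sum_i\delta_i^{-2}}\ \ge\ 1-\eta^2\sum_i\delta_i^{-2}.$$

Finally, $\mathbb E\,3^{m_i}=(1+2/d)^m\le e^2$. The expected error is thus at least

$$\Pr(\mathcal E)-\eta^2de^2\ \ge\ 1-\frac\Pi d-\frac1{40}-\frac{e^2}{300}\ \ge\ 0.95-\frac{12\,\Pi}{n^2}.\qquad\blacksquare$$
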